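# Optimal Worst-Case Risk of Nonlocal Priors for Variable Fusion and Selection in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlocal slab distributions make Bayesian model averaging discard redundant models quickly. The fusion-pMOM prior of Miyake, Okazaki and Kawano extends this property from variable selection to variable fusion. In this study, we determine how far its convergence rates can be improved, and at what cost in worst-case prediction risk. We consider Gaussian linear regression with a fixed number $p$ of covariates, bounded coefficients, unknown variance, and spike-and-slab priors that do not depend on the sample size $n$. The cost is the asymptotic coefficient of $\sigma^2\log n/n$ in the maximal risk, at the least favorable design. For ordered covariates, it equals $5p-2$ for the fusion-pMOM prior, against $3p$ for the pMOM prior. No prior with infinitely differentiable slabs and the same selection rate has a smaller cost. Without this smoothness, a prior built from a graph Laplacian shrinks null coefficients and differences at rate $n^{-2}$ with cost $3$, or at rate $n^{-(5p-1)/2}$ with cost $5p-2$. Both pairs are optimal. More generally, we find the exact minimal cost for every polynomial selection rate, every integer degree of smoothness and every fusion graph.

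## 1 Introduction

When covariates are arranged along a line or a graph, neighboring covariates often affect the response in similar ways. It is then natural to set some regression coefficients to zero and to constrain others to be equal (Tibshirani et al., 2005). Bayesian model averaging (BMA) treats each pattern of such constraints as a model and weights the models by their posterior probabilities.

The speed at which BMA discards redundant models depends on the slab distribution. Johnson and Rossell (2010) increased this speed by using nonlocal priors, whose densities vanish on submodels. For the product moment (pMOM) prior, each redundant parameter multiplies the Bayes factor by $O_p(n^{-3/2})$, and the posterior mean of a null coefficient is $O_p(n^{-2})$ (Rossell and Telesca, 2017).

Miyake et al. (2026) multiplied the pMOM density by the squared differences of adjacent coefficients. For this fusion-pMOM prior and fixed $p$, they obtained the same Bayes factor rate. Their bounds for null coefficients and differences range from $O_p(n^{-2})$ to $O_p(n^{-7/4})$. They left open whether fusion is obtained at the expense of estimation accuracy, and suggested an extension to general graphs.

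These rates are pointwise, and a slab that vanishes to a higher order makes them faster. The question of how far they can be improved therefore needs a second criterion, and we use the worst-case risk. Consistent selection is known to inflate this risk by an unbounded factor (Yang, 2005; Leeb and Pötscher, 2008). The factor has order $\log n$ for BIC and ordinary Bayes factors, and order $\log\log n$ for the switch criterion between two nested models (Foster and George, 1994; van der Pas and Grünwald, 2018). The inequality of Brown and Low (1996) gives a logarithmic penalty for a polynomial gain in mean squared error at one point. These results do not say how the best constant depends on the fusion constraints or on the regularity of the slab. To our knowledge, this has not been determined even for variable selection alone.

Our contributions, all for fixed $p$ and priors not depending on $n$, are the following.

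1. We compute the risk constant of the fusion-pMOM prior. On a graph with $m$ edges, its supremum over designs is $3p+2m$. For ordered covariates and an orthogonal design, it is $\max\{3p,5p-5\}$, whereas the pMOM prior has $3p$.
2. We construct a prior with selection error $O_p(n^{-\beta/2})$ whose risk constant is exactly $\beta$ for every dimension, graph and design. No prior with this selection rate has a smaller constant.
3. We determine the smallest constant, at the least favorable design, for slabs of given smoothness. Smoothness alone forces the larger constant, and the fusion-pMOM prior is optimal among infinitely differentiable priors with its selection rate.

Section 2 gives the setting and the criteria. Section 3 introduces the new prior, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model Setting and Notation

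Let $p\ge2$ be fixed, and let
$$y=X\theta^*+\varepsilon,\qquad \varepsilon\sim\mathrm N(0,\sigma_*^2I_n),\qquad X^\top X=n\Sigma,$$
where $\Sigma$ is a fixed positive definite correlation matrix. We write $\langle u,v\rangle=u^\top\Sigma v$. The corresponding norm, distance and closed balls are $\|\cdot\|$, $d$ and $\mathbb B(z,r)$.

Fusion is allowed along the $m$ edges of a simple graph on $\{1,\dots,p\}$. Put $N=p+m$. Let $\ell_1,\dots,\ell_N$ be the coordinates $\theta_j$ and the differences $\theta_i-\theta_j$ along edges, and let $H_e=\{\ell_e=0\}$.

A model $\delta$ is an intersection $V_\delta$ of some of these hyperplanes. It sets some coefficients to zero and divides the others into $p_\delta$ connected blocks, on each of which $\theta$ is constant. The null model is $\{0\}$, and the full model is $\mathbb R^p$. The true model $t$ is the smallest model containing $\theta^*$.

Let $\mathcal L_\delta$ consist of the block values and of one difference for each pair of adjacent blocks. Up to sign, these are the nonzero restrictions of the $\ell_e$ to $V_\delta$. The setting of Miyake et al. (2026) is the *chain* $1-2-\cdots-p$, for which $N=2p-1$.

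### 2.2 Spike-and-Slab Priors

As in their work, we put $\theta=\sigma\vartheta$ and $\sigma^2\sim\mathrm{IG}(\alpha,\psi)$, with fixed $\alpha,\psi>0$. Independently of $\sigma$,
$$\vartheta\sim\Pi=\sum_\delta\pi_\delta\Pi_\delta .$$
Here every $\pi_\delta$ is positive, and $\Pi_\delta$ has a slab density $f_\delta$ on $V_\delta$, or is the point mass for the null model. Throughout, a *prior* is any such $\Pi$ that does not depend on $n$.

Let $\phi_\delta$ be the standard normal density of the block values. For an even integer $q\ge0$, the prior $\Pi^{\mathrm F}_q$ has slabs
$$f_\delta(\vartheta)\propto\phi_\delta(\vartheta)\prod_{\ell\in\mathcal L_\delta}\ell(\vartheta)^q. \tag{2.1}$$
The fusion-pMOM prior is $\Pi^{\mathrm F}_2$. It reduces to the pMOM prior when $m=0$. On the chain, Proposition 3 of Miyake et al. (2026) gives it the Bayes factor rate
$$\mathrm{BF}_{\delta t}=O_p\bigl(n^{-3(p_\delta-p_t)/2}\bigr)\quad\text{whenever }V_t\subset V_\delta. \tag{2.2}$$

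### 2.3 Selection Order, Smoothness and Risk

A prior has *selection order* $\beta>0$ if $1-P(t\mid y)=O_p(n^{-\beta/2})$ for all fixed $\theta^*$, $\sigma_*$ and $\Sigma$.

It has *smoothness* $0$ if all slab densities are locally bounded. It has smoothness $s\in\{1,2,\dots\}$ if each $f_\delta$ is $s-1$ times differentiable on the whole of $V_\delta$, with locally Lipschitz derivatives of order $s-1$. Smoothness $\infty$ means infinite differentiability.

Let $\hat\theta=\mathrm E(\theta\mid y)$. For fixed $R,\sigma_*>0$, the *risk constants* are
$$\kappa(\Pi,\Sigma)=\limsup_{n\to\infty}\ \sup_{\|\theta^*\|\le R}\frac{n\,\mathrm E_{\theta^*}\|\hat\theta-\theta^*\|^2}{\sigma_*^2\log n},\qquad \bar\kappa(\Pi)=\sup_\Sigma\kappa(\Pi,\Sigma).$$
The loss is the prediction squared error. Our results hold for all $R,\sigma_*,\alpha,\psi$ and all positive model probabilities, including uniform ones.

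## 3 Proposed Method

At the origin, the orders of vanishing of all factors in (2.1) add up. We avoid this by using the matrix
$$L_\delta(\vartheta)=\sum_{\ell\in\mathcal L_\delta}\frac{\nabla\ell\,\nabla\ell^\top}{\ell(\vartheta)^2},$$
where gradients are taken in the block values. This is the reduced Laplacian, with weights $\ell^{-2}$, of the graph of blocks joined to an extra vertex that represents zero. For $\beta>0$, we define the *Kirchhoff prior* $\Pi^{\mathrm K}_\beta$ by
$$f_\delta\propto Q_\delta\,\phi_\delta,\qquad Q_\delta=\frac{(\det L_\delta)^{1/2}}{(\operatorname{tr}L_\delta)^{\beta/2}}, \tag{3.1}$$
with $Q_\delta=0$ on submodels. For one block and $\beta=3$, this is the moment prior $\vartheta^2\phi(\vartheta)$.

Put $h_\delta=\min_{\ell\in\mathcal L_\delta}|\ell|$. The Cauchy–Binet formula gives
$$Q_\delta\asymp h_\delta^{\beta}\sum_T\prod_{\ell\in T}|\ell|^{-1}, \tag{3.2}$$
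where $T$ ranges over the bases contained in $\mathcal L_\delta$, that is, over spanning trees. The term for $T$ is at most $\prod_{\ell\in T}|\ell|^{\beta/p_\delta-1}$, so the slabs are proper.

If $\beta>p$, the slabs are continuous and vanish on all submodels, so the prior is nonlocal in the usual sense. If $\beta<p$, the full slab is unbounded near the origin.

Densities with poles are an established device in shrinkage estimation (George, 1986; Carvalho et al., 2010). The determinant in (3.1) is that of the Hessian of a logarithmic barrier, which also underlies the volumetric barrier of Vaidya (1996).

## 4 Theoretical Properties

All statements are in the setting of Section 2 and, unless a graph is named, hold for every graph. We first evaluate the existing prior.

**Theorem 1 (Risk of the fusion-pMOM prior).**

(i) The prior $\Pi^{\mathrm F}_q$ has selection order $q+1$, and $\bar\kappa(\Pi^{\mathrm F}_q)=p+qN$. In particular, $\bar\kappa(\Pi^{\mathrm F}_2)=3p+2m$.

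(ii) If $m=0$, then $\kappa(\Pi^{\mathrm F}_2,I)=3p$. On the chain, $\kappa(\Pi^{\mathrm F}_2,I)=\max\{3p,5p-5\}$.

(iii) On every graph, $\kappa(\Pi^{\mathrm F}_2,I)\ge m/50$.

Thus fusion has a cost in worst-case risk even for orthogonal designs. On long chains it multiplies the constant by about $5/3$. If all pairs may be fused, the constant has order $p^2$. The Kirchhoff prior removes this dependence on the graph.

**Theorem 2 (Risk and convergence rates of the Kirchhoff prior).** Let $\beta>0$.

(i) For every $\Sigma$, $\kappa(\Pi^{\mathrm K}_\beta,\Sigma)=\beta$.

(ii) For fixed $\theta^*$, we have $\mathrm{BF}_{\delta t}=O_p(n^{-\beta/2})$ for all $\delta\ne t$, and $\hat\theta=\theta^*+O_p(n^{-1/2})$. Moreover,
$$\ell_e(\theta^*)=0\ \Longrightarrow\ \ell_e(\hat\theta)=O_p(n^{-(\beta+1)/2}).$$

(iii) The prior has smoothness $s$ for every integer $0\le s\le\beta-p$.

We next give lower bounds for arbitrary priors. Let $q(\beta)$ be the smallest even integer that is at least $\beta-1$.

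**Theorem 3 (Lower bounds).** Let $\Pi$ be any prior.

(i) Fix $\Sigma$. Suppose that, under $\theta^*=0$, either $1-P(t\mid y)=O_p(n^{-\beta/2})$ or $\hat\theta=O_p(n^{-(\beta+1)/2})$. Then $\kappa(\Pi,\Sigma)\ge\beta$.

(ii) If (2.2) holds, then $\bar\kappa(\Pi)\ge3p$. On the chain, also $\kappa(\Pi,I)\ge3p$.

(iii) Suppose that $\Pi$ has selection order $\beta$ and smoothness $s$, and put $b=p+\min\{s,q(\beta)N\}$. Then $\bar\kappa(\Pi)\ge b$, and
$$\kappa(\Pi,\Sigma)\ge\frac{b}{2+4\log N}\quad\text{for every }\Sigma.$$

The reason for (iii) is algebraic. If a smooth nonnegative density vanishes on $N$ hyperplanes, its leading Taylor term at the origin is divisible by $\prod_e\ell_e^2$. Combining the three theorems gives the main result.

**Theorem 4 (Optimal risk constant).** Among all priors of selection order $\beta$, the minimum of $\kappa(\Pi,\Sigma)$ is $\beta$ for every $\Sigma$. Among those that also have smoothness $s\in\{0,1,\dots,\infty\}$,
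$$\min_\Pi\bar\kappa(\Pi)=\max\bigl\{\beta,\ p+\min\{s,\ q(\beta)N\}\bigr\}.$$

*Proof.* Theorem 3 gives the lower bounds. The first minimum is attained by $\Pi^{\mathrm K}_\beta$. The second is attained by $\Pi^{\mathrm K}_{\max\{\beta,p+s\}}$ if $s<q(\beta)N$, and by $\Pi^{\mathrm F}_{q(\beta)}$ otherwise. ∎

For the chain, the consequences are as follows.

| Requirement on the prior | Smallest $\bar\kappa$ | Attained by |
|---|---|---|
| Selection order 3 | $3$ | $\Pi^{\mathrm K}_3$ |
| Selection order 3, locally bounded slabs | $\max\{3,p\}$ | $\Pi^{\mathrm K}_{\max\{3,p\}}$ |
| The Bayes factor rate (2.2) | $3p$ | $\Pi^{\mathrm K}_{3p}$ |
| Selection order 3, smoothness $\infty$ | $5p-2$ | fusion-pMOM |

One may instead keep the constant and improve the rate. The nonlocal prior $\Pi^{\mathrm K}_{5p-2}$ has the same $\bar\kappa$ as the fusion-pMOM prior. It replaces all the rates $n^{-2}$, $n^{-11/6}$ and $n^{-7/4}$ in Theorems 1 and 2 of Miyake et al. (2026) by $n^{-(5p-1)/2}$. By Theorem 3(i), no prior with $\bar\kappa\le5p-2$ achieves a larger exponent for all null coefficients.

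## 5 Conclusion

We determined the exact relation among selection rate, slab smoothness and worst-case risk for BMA with variable fusion and selection. At its selection rate, the fusion-pMOM prior has the smallest $\bar\kappa$ among smooth priors. Less regular slabs give a much smaller constant or much faster rates.

The dimension is fixed throughout. The lower-order terms of the risk depend on $p$, so the constant $3$ is not a dimension-free finite-sample bound. The designs used for the sharp bound in Theorem 3(iii) are nearly collinear. For a prescribed design, we have determined the best constant among smooth priors only up to a factor of order $\log N$. Priors depending on $n$, posterior computation and numerical performance are not treated here.

## Appendix A: Risk and Prior Mass

Put $\epsilon=n^{-1/2}$, $\rho=\epsilon\sqrt{\log n}$ and $r_n=\epsilon\log n$. Positive constants $c,C$ may depend on all fixed quantities, but not on $n$. Define
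$$M_n(z)=\int e^{-n\|\vartheta-z\|^2/2}\,\Pi(d\vartheta),\qquad \Pi_{n,z}(d\vartheta)=\frac{e^{-n\|\vartheta-z\|^2/2}\,\Pi(d\vartheta)}{M_n(z)},$$
$$G_n(z)=-2\log M_n(z),\qquad S_n(z)=n\int\|\vartheta-z\|^2\,\Pi_{n,z}(d\vartheta).$$
Since $G_n-S_n=2\,\mathrm{KL}(\Pi_{n,z},\Pi)$ and $\Pi$ has an atom at zero,
$$S_n(z)\le G_n(z)\le n\|z\|^2+C. \tag{A.1}$$

Let $\bar\theta$ be the least squares estimator and RSS its residual sum of squares. Let $\nu=\mathrm{IG}(\alpha+n/2,\psi+\mathrm{RSS}/2)$. The posterior of $\sigma^2$ is proportional to $M_n(\bar\theta/\sigma)\,\nu(d\sigma^2)$. Given $\sigma$, the posterior of $\vartheta$ is $\Pi_{n,\bar\theta/\sigma}$. Hence
$$n\,\mathrm E(\|\theta-\bar\theta\|^2\mid y,\sigma)=\sigma^2S_n(\bar\theta/\sigma)\le n\|\bar\theta\|^2+C\sigma^2. \tag{A.2}$$

The first lemma reduces the risk to the deterministic function $S_n$.

**Lemma 1.** Let $b>0$.

(a) If $G_n=O(\log n)$ and $S_n\le(b+o(1))\log n$ uniformly on bounded sets, then $\kappa(\Pi,\Sigma)\le b$.

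(b) If, along a subsequence, $z_n=O(\rho)$ and $S_n(z_n)\ge(b-o(1))\log n$, then $\kappa(\Pi,\Sigma)\ge b$.

*Proof.* Let
$$A_n=\{|\mathrm{RSS}/n-\sigma_*^2|\le n^{-1/3},\ \|\bar\theta-\theta^*\|\le1\},\qquad J=\{\sigma:|\sigma-\sigma_*|\le n^{-1/4}\}.$$
Gamma tail bounds give $P(A_n^c)\le Ce^{-cn^{1/3}}$ and, on $A_n$, $\int_{J^c}(1+\sigma^2)\,d\nu\le Ce^{-c\sqrt n}$. If also $G_n(\bar\theta/\sigma)=O(\log n)$ on $J$, then $M_n\le1$ implies
$$\mathrm E\bigl((1+\sigma^2)1_{J^c}\mid y\bigr)\le n^Ce^{-c\sqrt n}. \tag{A.3}$$

(a) On $A_n$, (A.2), (A.3) and Jensen's inequality give $n\|\hat\theta-\bar\theta\|^2\le(b+o(1))\sigma_*^2\log n$, uniformly in $\|\theta^*\|\le R$.

For arbitrary $y$, put $K=2\psi+y^\top y$. On $\sigma^2\ge K$, we have $c\le M_n(\bar\theta/\sigma)\le1$. The posterior density of $\sigma^2$ on this range is therefore within constant factors of a multiple of $(\sigma^2)^{-\alpha-n/2-1}$. It follows that $\mathrm E(\sigma^2\mid y)\le CK$, and (A.2) gives $n\|\hat\theta-\bar\theta\|^2\le CK$. By the Cauchy–Schwarz inequality, the contribution of $A_n^c$ is negligible. Since $n\,\mathrm E\|\bar\theta-\theta^*\|^2=p\sigma_*^2$, Minkowski's inequality proves (a).

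(b) Let $\mu_n$ be the law of $W=(\vartheta-z_n)/\rho$ under $\Pi_{n,z_n}$. By (A.1), $\mu_n(\|W\|>x)\le n^{C-x^2/2}$, so $\|W\|^2$ is uniformly integrable. Along a further subsequence, $\mu_n$ converges weakly to a law with second moment at least $b$. Choose $w$ in its support with $\|w\|^2\ge b$.

Fix $\eta\in(0,1)$ and take $\theta^*=\sigma_*(z_n+\eta\rho w)$. With probability tending to one, uniformly in $\sigma\in J$, we have $\bar\theta/\sigma=z_n+\rho\xi$ with $\xi=\eta w+o(1)$. Given $\sigma$, the posterior law of $W$ is $\mu_n$ tilted by $n^{\langle\xi,W\rangle}$. Its mean $\bar W$ is bounded, by (A.1). Convexity of the log moment generating function gives
$$\langle\xi,\bar W\rangle\ge\frac1{\log n}\log\int n^{\langle\xi,W\rangle}\,d\mu_n\ge\eta\|w\|^2-o(1).$$
The last inequality holds because each neighborhood of $w$ has $\mu_n$-mass bounded away from zero for large $n$. Thus $\langle w,\bar W\rangle\ge\|w\|^2-o(1)$.

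We now average over $\sigma$, using (A.1)–(A.3) for $J^c$. With probability tending to one,
$$\langle w,\hat\theta-\theta^*\rangle\ge\sigma_*\rho\{(1-\eta)\|w\|^2-o(1)\}.$$
Hence $\kappa\ge(1-\eta)^2b$. Let $\eta\downarrow0$. ∎

**Lemma 2.** Let $D$ be a Borel set. Suppose that, uniformly for $z$ in bounded sets,
$$\Pi(\mathbb B(z,\epsilon))\ge n^{-C},\qquad \Pi(\mathbb B(z,r_n)\cap D)\le n^{b/2+o(1)}\,\Pi(\mathbb B(z,\epsilon)).$$
Then, uniformly on bounded sets, $G_n=O(\log n)$, and for each $\eta>0$ the points of $D$ with $n\|\vartheta-z\|^2>(b+\eta)\log n$ contribute $o(1)$ to $S_n(z)$. If $D=\mathbb R^p$, then $\kappa(\Pi,\Sigma)\le b$.

*Proof.* We have $M_n(z)\ge e^{-1/2}\Pi(\mathbb B(z,\epsilon))$. The points in question that lie in $\mathbb B(z,r_n)$ contribute at most $(\log n)^2n^{-\eta/2+o(1)}$. The others contribute at most $n^C\sup_{x\ge(\log n)^2}xe^{-x/2}$. Both bounds tend to zero. The last assertion follows from Lemma 1(a). ∎

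**Lemma 3.** Suppose that $\Pi_\delta(\mathbb B(0,r))=O(r^{b_\delta})$ for all $\delta$, where $b_\delta\ge0$ and the null model has exponent $0$. Put
$$F(u)=\min_\delta\{b_\delta+d(u,V_\delta)^2\}.$$
Let $\delta_0$ satisfy $\Pi_{\delta_0}(\mathbb B(z,r))\ge cr^{b_{\delta_0}}$ for $z\in V_{\delta_0}$, $\|z\|\le1$ and $r\le1$. The null model always qualifies. Then, for every $u$ and every $\lambda>1$,
$$\kappa(\Pi,\Sigma)\ge\frac{F(u)-b_{\delta_0}-d(u,V_{\delta_0})^2/\lambda}{\log\lambda}. \tag{A.4}$$
In particular, if $\delta_0$ attains the minimum $F(u)$, then $\kappa(\Pi,\Sigma)\ge d(u,V_{\delta_0})^2$.

*Proof.* Put $z=\rho u/\sqrt\lambda$ and $n'=\lceil\lambda n\rceil$. Integration over the $\epsilon$-ball around the projection of $z$ on $V_{\delta_0}$ gives
$$G_n(z)\le\{b_{\delta_0}+d(u,V_{\delta_0})^2/\lambda+o(1)\}\log n.$$
Splitting the integral at $\|\vartheta\|=r_n$ gives
$$M_{n'}(z)\le C\sum_\delta r_n^{b_\delta}\,n^{-d(u,V_\delta)^2/2}+e^{-c(\log n)^2},$$
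so $G_{n'}(z)\ge(F(u)-o(1))\log n$.

By Jensen's inequality, $G_{k+1}(z)-G_k(z)\le S_k(z)/k$. Also, $\sum_{k=n}^{n'-1}1/k\to\log\lambda$. Hence, for some $k\in[n,n')$, the ratio $S_k(z)/\log k$ is at least the right side of (A.4) minus $o(1)$. Lemma 1(b) gives (A.4). For the last assertion, let $\lambda\downarrow1$. ∎

**Lemma 4.** If $\Pi_{\rm full}(\mathbb B(0,r))=O(r^b)$, then $\bar\kappa(\Pi)\ge b$, and $\kappa(\Pi,\Sigma)\ge b/(2+4\log N)$ for every $\Sigma$.

*Proof.* Let $\gamma=\max_{\|u\|=1}\min_e d(u,H_e)$, and rescale a maximizer so that $\|u\|^2=b/\gamma^2$. In Lemma 3, give the full model exponent $b$ and all others exponent $0$. Every other model lies in some $H_e$, so $F(u)=b$. Taking $\delta_0$ null and $\lambda=x/\gamma^2$ yields
$$\kappa(\Pi,\Sigma)\ge\frac{b(1-1/x)}{\log(x/\gamma^2)}\qquad(x>1). \tag{A.5}$$

To bound $\gamma$, we use the sign argument of Bang (1951). Orient the unit normals $a_e$ of the $H_e$ so that $a=\sum_ea_e$ has maximal norm. Then $\|a-2a_e\|\le\|a\|$, so $\langle a,a_e\rangle\ge1$ for all $e$. Since $\|a\|\le N$, we get $\gamma\ge1/N$. The choice $x=\exp(1)$ proves the second assertion.

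For the first assertion, let $(v_1,\dots,v_{p-1})$ be a Euclidean unit vector with distinct positive entries. Let $\Sigma_0$ be the Gram matrix of the standard basis of $\mathbb R^{p-1}$ followed by this vector. Its kernel is spanned by $v=(v_1,\dots,v_{p-1},-1)$, which lies on no $H_e$.

The matrices $\Sigma_\eta=(1-\eta)\Sigma_0+\eta I$ are positive definite correlation matrices, and $\eta\Sigma_\eta^{-1}\to vv^\top/v^\top v$ as $\eta\downarrow0$. Identifying $\ell_e$ with its coefficient vector, we have in the $\Sigma_\eta$-metric
$$\frac{d(v,H_e)^2}{\|v\|^2}=\frac{\ell_e(v)^2}{\eta\,(v^\top v)\,\ell_e^\top\Sigma_\eta^{-1}\ell_e}\longrightarrow1 .$$
Thus $\gamma\to1$. Let $\eta\downarrow0$ and then $x\downarrow1$ in (A.5). ∎

For the pointwise rates, fix $\theta^*$ and put $\vartheta^*=\theta^*/\sigma_*$. Then $\mathrm{BF}_{\delta t}=I_\delta/I_t$, where
$$I_\delta=\iint e^{-n\|\vartheta-\bar\theta/\sigma\|^2/2}\,\Pi_\delta(d\vartheta)\,\nu(d\sigma^2).$$
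Let $I'_\delta$ be the same integral with the additional factor $\|\sigma\vartheta-\theta^*\|$.

**Lemma 5.** For every $\delta$, $\Pi_\delta(\mathbb B(\vartheta^*,\epsilon))/I_\delta=O_p(1)$. If $\Pi_\delta(\mathbb B(\vartheta^*,r))=O(r^b)$ with $b\ge0$, then $I_\delta=O_p(\epsilon^b)$ and $I'_\delta=O_p(\epsilon^{b+1})$.

*Proof.* Put $\Delta=\sqrt n\|\bar\theta/\sigma-\vartheta^*\|$. Then
$$\Delta\le\sqrt n\|\bar\theta-\theta^*\|/\sigma_*+\sqrt n\,\sigma_*\|\bar\theta\|\,|\sigma^{-2}-\sigma_*^{-2}|.$$
Under $\nu$, $\sigma^{-2}$ is gamma with shape $\alpha+n/2$ and mean $\sigma_*^{-2}+O_p(\epsilon)$. Hence each fixed $\nu$-moment of $\Delta$ and of $\sigma$ is $O_p(1)$. Jensen's inequality gives
$$I_\delta\ge\Pi_\delta(\mathbb B(\vartheta^*,\epsilon))\exp\Bigl\{-\tfrac12\int(\Delta+1)^2d\nu\Bigr\},$$
which proves the first assertion.

For $j\ge1$, the shell $(j-1)\epsilon\le\|\vartheta-\bar\theta/\sigma\|<j\epsilon$ has $\Pi_\delta$-mass at most $C(\Delta+j)^b\epsilon^b$. On this shell, the exponential is at most $e^{-(j-1)^2/2}$, and $\|\sigma\vartheta-\theta^*\|\le\sigma j\epsilon+\|\bar\theta-\theta^*\|$. Sum over $j$ and integrate against $\nu$. ∎

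We also use an elementary fact. For $z\in V_\delta$ and $r>0$, at least half of the volume of $\mathbb B(z,r)\cap V_\delta$ satisfies
$$c(|\ell(z)|+r)\le|\ell(\vartheta)|\le C(|\ell(z)|+r)\quad\text{for all }\ell\in\mathcal L_\delta. \tag{A.6}$$
Indeed, each set $\{|\ell|\le c'r\}$ occupies a fraction $O(c')$ of the ball. Outside these sets, (A.6) follows from $|\ell(\vartheta)-\ell(z)|\le Cr$.

## Appendix B: Proofs of the Theoretical Properties

### B.1 Proof of Theorem 1

By homogeneity and (A.6), Lemma 3 applies to $\Pi^{\mathrm F}_q$ with $b_\delta=p_\delta+q|\mathcal L_\delta|$ and any $\delta_0$. For $q=2$, the exponent $b_\delta$ is $3p_\delta$ plus twice the number of adjacent pairs of blocks. On bounded sets, (A.6) also gives
$$\Pi(\mathbb B(z,\epsilon))\ge c\,\epsilon^p\prod_e(|\ell_e(z)|+\epsilon)^q. \tag{B.1}$$

**Part (i).** The right side of (B.1) is at least $c\epsilon^{p+qN}$. Lemma 2 gives $\bar\kappa\le p+qN$, and Lemma 4 gives the reverse inequality.

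The slab $f_t$ is positive and continuous at $\vartheta^*$, so $\Pi_t(\mathbb B(\vartheta^*,r))\asymp r^{p_t}$. If $V_\delta\supsetneq V_t$, some form in $\mathcal L_\delta$ vanishes at $\vartheta^*$, so $\Pi_\delta(\mathbb B(\vartheta^*,r))=O(r^{p_t+1+q})$. If $V_\delta\not\supset V_t$, this mass is zero for small $r$. Lemma 5 gives selection order $q+1$.

**Part (ii), lower bounds.** Let $v_j=(-1)^{j-1}$, and let $P_\delta$ be the projection on $V_\delta$. Blocks are intervals, so
$$\|P_\delta v\|^2\le\sum_{\text{blocks }B}|B|^{-1}\le p_\delta. \tag{B.2}$$
Since $b_\delta\ge3p_\delta$, the null model attains $F(\sqrt3v)$. Lemma 3 gives $\kappa\ge3p$. Together with (i), this settles the case $m=0$.

On the chain, let $\delta_0$ be the model with the single block $\{1,\dots,p\}$, so $b_{\delta_0}=3$. Let $\bar v$ be the mean of the entries of $v$. Put $g=\sqrt{5a}\,(v-\bar v\mathbf 1)$, where $a=(p-1)/p$ for even $p$ and $a=p/(p+1)$ for odd $p$. Then $\|g\|^2=5(p-1)$.

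Take $u=K\mathbf 1+g$, with $K$ so large that no model with a zero coefficient attains $F(u)$. A model without zeros and with $k\ge2$ blocks has $b_\delta=5k-2$. By (B.2) and convexity of $1/x$,
$$\|P_\delta g\|^2\le5a\Bigl(k-1+\frac1{p-k+1}-p\bar v^2\Bigr)\le5(k-1).$$
For even $p$, the last step uses $\bar v=0$ and $(k-1)(p-k+1)\ge p-1$. For odd $p$, it uses $p\bar v^2=1/p$ and $k(p-k+1)\ge p$. Hence $\delta_0$ attains $F(u)$, and $\kappa\ge5p-5$.

**Part (ii), upper bound.** Put $\zeta=\epsilon+\max_j|z_j|$. By (B.1), $\Pi(\mathbb B(z,\epsilon))\ge c\zeta^2\epsilon^{5p-4}$. Every non-null slab has dimension at least one and contains a squared block value as a factor. Therefore
$$\Pi(\mathbb B(z,r_n)\setminus\{0\})\le Cr_n(\zeta+r_n)^2\le C\zeta^2\epsilon(\log n)^3.$$
Lemma 2 thus applies with $D=\mathbb R^p\setminus\{0\}$ and $b=5p-5$.

It remains to treat the atom at zero. Choose $j$ with $z_j^2\ge\|z\|^2/p$. The model containing only covariate $j$ gives $M_n(z)\ge c\epsilon^3e^{-n(\|z\|^2-z_j^2)/2}$. With $x=n\|z\|^2$, the atom contributes at most $Cxn^{3/2}e^{-x/(2p)}$ to $S_n(z)$. This is $o(1)$ uniformly in $x>(3p+\eta)\log n$. Hence $S_n\le(\max\{3p,5p-5\}+o(1))\log n$, and Lemma 1(a) applies.

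**Part (iii).** Partition the vertices into as few sets as possible, each of which induces a tree. Two parts cannot be joined by exactly one edge, because their union would then induce a tree. The model $\delta_0$ with these parts as blocks therefore has $b_{\delta_0}\le3p+m$.

Root each tree. For a non-root vertex $v$ with degree $d_v$ in the graph, let $a_v$ be the power of two with $10d_v\le a_v^2<40d_v$. For each power of two $a$, cut $[324a,648a)$ into 81 half-open cells of length $4a$. All these cells are disjoint.

Set $g=0$ at the roots and proceed downward. Suppose that $g_x$ is defined and that $x$ has $k_a$ children with $a_v=a$. Distribute them as evenly as possible over 80 cells of length $4a$ that do not contain $g_x$, and let $g_v$ be the midpoint of the cell of $v$. Then $\|g\|^2\le648^2\cdot80m\le4\cdot10^7m$.

Let $u$ be $g$ plus a vector of $V_{\delta_0}$ whose block values are far from zero and from one another. A model $\delta$ attaining $F(u)$ then has no zeros, and its blocks are subtrees of the parts. Call a vertex *attached* if it shares a block with its parent.

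Each block has exactly one unattached vertex, and distinct edges between unattached vertices join distinct pairs of blocks. Hence
$$b_\delta\ge3p+2m-\sum_{v\text{ attached}}(3+2d_v)\ge3p+2m-\tfrac12\sum_{v\text{ attached}}a_v^2 .$$
Let $\bar g_x$ be the mean of $g$ on the block of $x$, and put
$$\Gamma_x=\sum_{v\text{ attached child of }x}\{a_v^2-(g_v-\bar g_x)^2\}-(g_x-\bar g_x)^2 .$$
Each squared residual occurs at most twice in $\sum_x\Gamma_x$, so $3p+2m-F(u)\le\frac12\sum_x\Gamma_x$.

A positive term in braces requires $|g_v-\bar g_x|<a_v$. All such terms thus come from one cell, of length $4a$ say, and then $|g_x-\bar g_x|\ge a$. Consequently either $\Gamma_x\le0$ or
$$\Gamma_x\le(\lceil k_a/80\rceil-1)a^2\le\tfrac12\sum_{v\text{ child of }x}d_v.$$
Summation gives $F(u)\ge3p+3m/2\ge b_{\delta_0}+m/2$. With $\lambda=10^{10}$, (A.4) yields $\kappa\ge0.496\,m/\log(10^{10})\ge m/50$. ∎

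### B.2 Proof of Theorem 2

**Part (i).** The lower bound follows from part (ii) and Theorem 3(i), whose proof below is independent of this theorem.

For the upper bound, let $z$ lie in a bounded set, and put
$$\omega_e=\frac{\epsilon}{|\ell_e(z)|+\epsilon},\qquad \Omega=\max_{T'}\prod_{e\in T'}\omega_e ,$$
where $T'$ ranges over the bases of the full model. By (3.2) and (A.6),
$$\Pi(\mathbb B(z,\epsilon))\ge c\,\epsilon^\beta\Omega\ge c'\epsilon^{\beta+p}. \tag{B.3}$$

Now let $V_\delta$ meet $\mathbb B(z,r_n)$. Represent each form of a basis $T\subset\mathcal L_\delta$ by some $\ell_e$, and use these forms as coordinates on $V_\delta$. For fixed $a>0$ and bounded $x_0$,
$$\int_{|x-x_0|\le Cr_n}|x|^{a-1}dx\le C'r_n(|x_0|+r_n)^{a-1}\le\frac{C''\epsilon\log n}{|x_0|+\epsilon}.$$
Using the bound after (3.2) with $a=\beta/p_\delta$, we obtain
$$\Pi_\delta(\mathbb B(z,r_n))\le C(\log n)^{p_\delta}\sum_T\prod_{e\in T}\omega_e .$$
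This also holds for the null model, with $T$ empty.

Each $T$ extends to a basis $T'$ of the full model by adding $p-p_\delta$ forms that vanish on $V_\delta$. These forms satisfy $|\ell_e(z)|\le Cr_n$, so $\omega_e\ge c/\log n$. Therefore $\Pi(\mathbb B(z,r_n))\le C(\log n)^p\,\Omega$. Together with (B.3), Lemma 2 gives $\kappa\le\beta$.

**Part (ii).** As before, $\Pi_t(\mathbb B(\vartheta^*,r))\asymp r^{p_t}$. We claim that
$$\Pi_\delta(\mathbb B(\vartheta^*,r))=O(r^{p_t+\beta})\qquad(\delta\ne t). \tag{B.4}$$
Only the case $V_\delta\supsetneq V_t$ needs proof. In this case $h_\delta\le Cr$ on the ball.

Fix a basis $T$, and let $T_0$ be the set of its $j$ forms that vanish at $\vartheta^*$. They are independent and vanish on $V_t$, so $j\le p_\delta-p_t$. The other forms of $T$ are bounded away from zero on small balls.

If $j=0$, the term for $T$ in (3.2) has integral $O(r^{\beta+p_\delta})$. If $j\ge1$, the term is at most $C\prod_{\ell\in T_0}|\ell|^{\beta/j-1}$, whose integral is $O(r^{\beta+p_\delta-j})$. This proves (B.4).

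Lemma 5 now gives $I'_t/I_t=O_p(\epsilon)$ and, for $\delta\ne t$,
$$I_\delta/I_t=O_p(\epsilon^\beta),\qquad I'_\delta/I_t=O_p(\epsilon^{\beta+1}).$$
We have $\|\hat\theta-\theta^*\|\le C\sum_\delta I'_\delta/I_t$. If $\ell_e(\theta^*)=0$, then $\ell_e$ vanishes on $V_t$, so $|\ell_e(\hat\theta)|\le C\sum_{\delta\ne t}I'_\delta/I_t$. These bounds prove (ii).

**Part (iii).** Both $\det L_\delta$ and $\operatorname{tr}L_\delta$ are positive combinations of products of the functions $\ell^{-2}$. Off the submodels, each derivative of order $j$ of such a combination is at most $Ch_\delta^{-j}$ times its value in absolute value. The chain rule and (3.2) give
$$|\partial^jQ_\delta|\le CQ_\delta h_\delta^{-j}\le C'h_\delta^{\beta-p_\delta-j}.$$
If $s\le\beta-p$, this is locally $O(h_\delta^{s-j})$. The derivatives of order below $s$ therefore extend continuously by zero across the submodels. Those of order $s$ are locally bounded in each of the finitely many convex regions between the submodels. This gives smoothness $s$. ∎

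### B.3 Proof of Theorem 3

**Parts (i) and (ii).** Let $\theta^*=0$, so that $y$ and $-y$ have the same law. Put $\nu_0=\mathrm{IG}(\alpha+n/2,\psi+y^\top y/2)$ and
$$\Lambda_y(\vartheta,\sigma)=\exp\{n\langle\vartheta,\bar\theta\rangle/\sigma-n\|\vartheta\|^2/2\}.$$
Then $\mathrm{BF}_{\delta t}(y)=\iint\Lambda_y\,d\Pi_\delta\,d\nu_0$. Since $\cosh\ge1$,
$$\mathrm{BF}_{\delta t}(y)+\mathrm{BF}_{\delta t}(-y)\ge2e^{-1/2}\,\Pi_\delta(\mathbb B(0,\epsilon)).$$
Thus $\mathrm{BF}_{\delta t}=O_p(\epsilon^b)$ implies $\Pi_\delta(\mathbb B(0,r))=O(r^b)$.

Under (2.2), we may therefore take $b_\delta=3p_\delta$. Lemma 4 gives $\bar\kappa\ge3p$. On the chain, (B.2) and Lemma 3 give $\kappa(\Pi,I)\ge3p$. This proves (ii).

Under the first hypothesis of (i), we obtain in the same way
$$\Pi(\mathbb B(0,r)\setminus\{0\})=O(r^\beta). \tag{B.5}$$

The second hypothesis also implies (B.5). Write $\hat\theta=U(y)/Z(y)$, where $U=\iint\sigma\vartheta\Lambda_y\,d\Pi\,d\nu_0$ and $Z=\iint\Lambda_y\,d\Pi\,d\nu_0$. Maximizing $\Lambda_y$ over $\vartheta$ gives
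$$Z\le\Bigl(1+\frac{n\|\bar\theta\|^2}{2\psi+\mathrm{RSS}}\Bigr)^{\alpha+n/2}=O_p(1),$$
so $U(\pm y)=O_p(\epsilon^{\beta+1})$. Since $x\sinh x\ge x^2$,
$$2n\int\langle\vartheta,\bar\theta\rangle^2e^{-n\|\vartheta\|^2/2}\,d\Pi\le\langle U(y)-U(-y),\bar\theta\rangle=O_p(\epsilon^{\beta+2}).$$
The left side is a nonnegative quadratic form, with deterministic matrix, in the standard normal vector $\sqrt n\,\Sigma^{1/2}\bar\theta/\sigma_*$. It is at least $p^{-1}$ times its trace times a $\chi_1^2$ variable. Hence $\int\|\vartheta\|^2e^{-n\|\vartheta\|^2/2}d\Pi=O(\epsilon^{\beta+2})$, and so $\Pi(\epsilon/2<\|\vartheta\|\le\epsilon)=O(\epsilon^\beta)$. Summing over the sample sizes $n,4n,16n,\dots$ gives (B.5).

Finally, apply Lemma 3 with $b_\delta=\beta$ for all non-null models and with $\|u\|^2=\beta$. The null model attains $F(u)$, so $\kappa\ge\beta$.

**Part (iii).** Write $q=q(\beta)$ and $f=f_{\rm full}$. Smoothness $s$ implies every lower smoothness, so we may assume $s\le qN$. By Lemma 4, it suffices to show that $f(\vartheta)=O(\|\vartheta\|^s)$ near zero. This is immediate for $s=0$, so let $s\ge1$.

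Take $\vartheta^*$ on $H_e$ and on no other hyperplane. The true model is then $H_e$, and its slab is locally bounded. Lemma 5 and the selection order give $I_{\rm full}=\mathrm{BF}_{{\rm full},t}\,I_t=O_p(\epsilon^{\beta+p-1})$. By the first assertion of that lemma,
$$\Pi_{\rm full}(\mathbb B(\vartheta^*,\epsilon))=O(\epsilon^{\beta+p-1}).$$

Suppose that the first nonzero Taylor term of $f$ at $\vartheta^*$ has degree $j<s$. This term is nonnegative, so $j$ is even, and the mass of the ball has exact order $\epsilon^{p+j}$. Hence $j\ge\beta-1$, and so $j\ge q$. All derivatives of $f$ of order below $\min\{s,q\}$ therefore vanish at such points. By continuity, they vanish on all of $H_e$.

Now suppose that the first nonzero Taylor term $P$ of $f$ at the origin has degree $k<s$. For any derivative of order $j\le k$,
$$\partial^jP(\vartheta)=\lim_{\tau\downarrow0}\tau^{j-k}(\partial^jf)(\tau\vartheta).$$
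The derivatives of $P$ of order above $k$ are zero. Thus all derivatives of $P$ of order below $q$ vanish on $H_e$, which means that $\ell_e^q$ divides $P$. The $N$ forms are pairwise non-proportional, so $k\ge qN\ge s$, a contradiction.

The Taylor polynomial of degree $s-1$ at the origin is therefore zero. Since the derivatives of order $s-1$ are locally Lipschitz, $f(\vartheta)=O(\|\vartheta\|^s)$. ∎
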